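# The Exact Wasserstein Error of Momentum Particle Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum particle descent (MPD) fits a latent variable model using $M$ particles that interact through a shared parameter. Coupling arguments bound the Wasserstein-2 distance between the particles' joint law and the law of $M$ independent copies of their mean-field limit. We ask what this distance converges to. We prove that the limit exists, for the whole cloud and for any fixed fraction of it, and we express it as an integral of Carleman–Fredholm determinants. It is positive at short times unless the complete-data score is constant, and the synchronous coupling does not attain it in general. The proof rests on a general theorem: on large powers of a measure satisfying Talagrand's inequality, optimal transport converges to optimal transport between fluctuation fields, with a negative Sobolev cost. This theorem also gives the exact constant for particle gradient descent and for McKean's diffusions. To our knowledge, such constants were previously known only for Gaussian systems.

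## 1. Introduction

Consider fitting a latent variable model $p_\theta(y,x)$ to data $y$ by maximizing its marginal likelihood. Particle gradient descent (PGD; Kuntz et al., 2023) does so by following a gradient flow of the free energy. Lim et al. (2024) add momentum to both the parameter and the latent variables, and obtain MPD. In both algorithms, the flow's distribution $q_t$ is replaced by a cloud of $M$ particles. The particles are dependent, because each one moves the parameter that steers the others.

Lim et al. (2024, Proposition 5.1) measure this dependence by
$$\mathsf W_2^2\big(q_t^M,\,q_t^{\otimes M}\big),\tag{1}$$
where $q^M_t$ is the joint law of the whole cloud. As printed, their proposition says that (1) tends to zero. Their proof shows that (1) *divided by $M$* tends to zero, which is enough to justify the algorithm. It is natural to ask what happens without the division. Does (1) converge, and to what?

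Existing theory for mean-field diffusions gives orders of magnitude. The synchronous coupling bounds (1) by a constant (Sznitman, 1991). For $k$ of the $M$ particles, Lacker (2023) obtains $O(k^2/M^2)$, and a Gaussian example shows that this order is optimal. For $k\sim\alpha M$, exact limits are known in total variation for the Curie–Weiss model (Jalowy et al., 2023). However, total variation depends only on the law of the likelihood ratio, whereas $\mathsf W_2$ depends on the geometry of a space whose dimension grows with $M$.

We show that, if $q_t^{M,k}$ is the law of $k$ particles and $k/M\to\alpha$, then
$$\mathsf W_2^2\big(q_t^{M,k},q_t^{\otimes k}\big)\longrightarrow-\frac2\pi\int_0^\infty\log{\det}_2\Big(I+\alpha\mathsf K_t\,(I+s^2\mathsf L_t^2)^{-1}\Big)\,\mathrm ds.\tag{2}$$
Here, $I+\mathsf K_t$ is the limiting covariance of the cloud's fluctuations, and $-\mathsf L_t$ is the generator of the overdamped Langevin diffusion targeting $q_t$.

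Our contributions are: (1) a limit theorem for optimal transport on product spaces (Theorem 3.1); (2) a closed form for the limit in the Gaussian case (Proposition 3.1); (3) formula (2) for MPD, PGD and the variants with momentum in one component (Theorem 4.1); (4) a proof that the limit is non-zero (Proposition 4.1); and (5) the same formula for McKean's diffusions (Proposition 4.2). We assume neither concavity nor weak interaction.

Section 2 reviews the particle system and the tools we use. Section 3 studies transport between fluctuation fields, and Section 4 applies the results to MPD. Section 5 works through an example, and Section 6 discusses limitations. Related work and proofs are in the appendices.

## 2. Background

### 2.1. The Particle System and its Flow

Let $\ell(\theta,x):=\log p_\theta(y,x)$ and $Z:=(X,U)\in\mathbb R^d$, with $d=2d_x$. For positive $\eta_\theta,\gamma_\theta,\eta_x,\gamma_x$, the continuous-time MPD system is
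$$\mathrm d\theta^M_t=\eta_\theta m^M_t\,\mathrm dt,\qquad \mathrm dm^M_t=\Big[\frac1M\sum_{i=1}^M\nabla_\theta\ell(\theta^M_t,X^{i,M}_t)-\gamma_\theta\eta_\theta m^M_t\Big]\mathrm dt,$$
$$\mathrm dX^{i,M}_t=\eta_xU^{i,M}_t\,\mathrm dt,\qquad \mathrm dU^{i,M}_t=\big[\nabla_x\ell(\theta^M_t,X^{i,M}_t)-\gamma_x\eta_xU^{i,M}_t\big]\mathrm dt+\sqrt{2\gamma_x}\,\mathrm dW^i_t.$$
Solving for $m^M$ puts it in the form
$$\begin{aligned}\theta^M_t&=\theta^\circ_t+\int_0^t\kappa(t-s)\,\frac1M\sum_{i=1}^Ma(\theta^M_s,Z^{i,M}_s)\,\mathrm ds,\\ \mathrm dZ^{i,M}_t&=\big[b(Z^{i,M}_t)+\sigma c(\theta^M_t,Z^{i,M}_t)\big]\mathrm dt+\sigma\,\mathrm dW^i_t,\end{aligned}\tag{3}$$
where
$$a=\nabla_\theta\ell,\qquad b(x,u)=(\eta_xu,-\gamma_x\eta_xu),\qquad c=\frac{\nabla_x\ell}{\sqrt{2\gamma_x}},\qquad\sigma=\sqrt{2\gamma_x}\begin{pmatrix}0\\ I\end{pmatrix},$$
$\kappa(t)=(1-e^{-\gamma_\theta\eta_\theta t})/\gamma_\theta$, and $\theta_t^\circ=\theta_0+\kappa(t)m_0$.

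To remove the parameter's momentum, take $\kappa\equiv1$ and $\theta^\circ\equiv\theta_0$. To remove the particles' momentum, take $Z=X$, $b=0$, $c=\nabla_x\ell/\sqrt2$ and $\sigma=\sqrt2I$. Removing both gives PGD.

The mean-field flow $(\theta_t,Z_t)$ solves (3) with the average replaced by an expectation, and $q_t:=\mathrm{Law}(Z_t)$. It is well posed when $\nabla\ell$ is Lipschitz (Lim et al., 2024, Proposition 3.1).

### 2.2. Talagrand's Inequality and the Green Operator

Throughout, $\mathsf W_2$ uses the Euclidean distance with no normalization. A probability measure $q$ satisfies *Talagrand's inequality* $\mathrm T_2(C)$ if $\mathsf W_2^2(\mu,q)\le2C\,\mathsf{KL}(\mu,q)$ for all $\mu$. We use the following facts (see Gozlan and Léonard, 2010). The inequality passes to $q^{\otimes k}$ with the same constant. It passes, with some constant, to finite products and Lipschitz images. It implies that all moments are finite. Lastly, it implies the Poincaré inequality $\mathrm{Var}_q(\phi)\le C\|\nabla\phi\|_q^2$.

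Let $q$ satisfy $\mathrm T_2(C)$ on $\mathbb R^d$, and let $H$ be the space of centred functions in $L^2(q)$. Let $V$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(q;\mathbb R^d)$. By the Poincaré inequality, $\nabla\phi\mapsto\phi-\int\phi\,\mathrm dq$ extends to a bounded map $\mathsf J:V\to H$ with dense range. Its adjoint satisfies
$$\int\mathsf J^*h\cdot\nabla\phi\,\mathrm dq=\int h\phi\,\mathrm dq\quad(h\in H,\ \phi\in C_c^\infty),\qquad\|\mathsf J^*h\|_q^2\le C\|h\|_q^2.\tag{4}$$
The *Green operator* $\mathsf A:=\mathsf J\mathsf J^*$ is bounded, positive and injective. Set $\mathsf L:=\mathsf A^{-1}$. If $q$ has a smooth positive density, then $\mathsf L=-\Delta-\nabla\log q\cdot\nabla$, but we never require a density.

### 2.3. Fluctuation Fields

For $\phi\in H$ and $z\in(\mathbb R^d)^k$, write $S_k\phi:=k^{-1/2}\sum_{i\le k}\phi(z_i)$. Under $q^{\otimes k}$, the central limit theorem (CLT) says that $S_k$ converges to *white noise* $\xi$ on $H$. This is the centred Gaussian process with $\mathbb E[\xi(\phi)\xi(\psi)]=\langle\phi,\psi\rangle_q$.

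Fix a countable family of centred $C_c^\infty$ functions whose gradients are dense in $V$. Its span $\mathcal T$ is dense in $H$. A *field* is a random linear functional $\zeta$ on $\mathcal T$, and we set
$$\|\zeta\|_{-1}^2:=\sup_{\phi\in\mathcal T}\big\{2\zeta(\phi)-\|\nabla\phi\|_q^2\big\}\in[0,\infty].$$
For $\zeta=\langle h,\cdot\rangle_q$, this equals $\langle h,\mathsf Ah\rangle_q$, the squared $\dot H^{-1}(q)$ norm of $h$.

## 3. Transport between Fluctuation Fields

We consider perturbations of $q^{\otimes k}$ that act at the scale of the CLT. Let $\Phi(r):=r\log^2(2+r)$, which is increasing and convex on $[0,\infty)$.

**Definition 3.1 (Fluctuation limit).** Let $g_k$ be probability densities with respect to $q^{\otimes k}$, along a sequence $k\to\infty$. They have *fluctuation limit* $G$, a $\xi$-measurable random variable, if $\sup_k\int\Phi(g_k)\,\mathrm dq^{\otimes k}<\infty$ and, under $q^{\otimes k}$,
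$$(g_k,S_k\phi_1,\dots,S_k\phi_n)\Rightarrow(G,\xi(\phi_1),\dots,\xi(\phi_n))\qquad\text{for all }n\text{ and }\phi_1,\dots,\phi_n\in H.$$

Let $\xi'$ denote a field whose law has density $G$ with respect to that of $\xi$. Define
$$\mathcal W(G):=\inf\mathbb E\|\xi'-\xi\|_{-1}^2,$$
where the infimum is over all couplings of $\xi$ and $\xi'$.

**Theorem 3.1 (Optimal transport commutes with the CLT).** *If $q$ satisfies Talagrand's inequality and $(g_k)$ has fluctuation limit $G$, then*
$$\lim_{k\to\infty}\mathsf W_2^2\big(g_kq^{\otimes k},q^{\otimes k}\big)=\mathcal W(G)<\infty.$$

*Proof.* See Appendix C. ∎

The lower bound is a Taylor expansion. The upper bound is harder, because a coupling must reproduce the entire law $g_kq^{\otimes k}$. Pushing the particles along $\nabla\phi$ changes $S_k\phi$ cheaply, but it also distorts the laws of other statistics. We push them along $\mathsf J^*\phi$ instead, which avoids the distortion at a higher cost. We then choose test functions for which the two costs almost agree.

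For Gaussian $\xi'$, the limit can be computed. For a symmetric Hilbert–Schmidt operator $\mathsf X$ with eigenvalues $\lambda_j>-1$, recall that
$$-\log{\det}_2(I+\mathsf X)=\sum_j\big[\lambda_j-\log(1+\lambda_j)\big]\ge0.$$
Let $\mathsf T_s:=(I+s^2\mathsf L^2)^{-1/2}=\mathsf A(\mathsf A^2+s^2)^{-1/2}$ and
$$\mathcal B_q(\mathsf K):=-\frac2\pi\int_0^\infty\log{\det}_2(I+\mathsf T_s\mathsf K\mathsf T_s)\,\mathrm ds.\tag{5}$$
Since ${\det}_2(I+\mathsf T_s\mathsf K\mathsf T_s)={\det}_2(I+\mathsf K\mathsf T_s^2)$, the right-hand side of (2) is $\mathcal B_{q_t}(\alpha\mathsf K_t)$.

**Proposition 3.1 (Gaussian limits).** *In the setting of Theorem 3.1, suppose that $\xi'$ is centred Gaussian with covariance $I+\mathsf K$, where $\mathsf K$ is Hilbert–Schmidt and $I+\mathsf K$ is invertible. Then $\mathcal W(G)=\mathcal B_q(\mathsf K)$, which vanishes if and only if $\mathsf K=0$. Moreover,*
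$$\lim_{\alpha\downarrow0}\frac{\mathcal B_q(\alpha\mathsf K)}{\alpha^2}=\frac12\big\langle\mathsf K,(\mathsf L\otimes I+I\otimes\mathsf L)^{-1}\mathsf K\big\rangle_{H\otimes H}.\tag{6}$$

*Proof.* See Appendix D. ∎

## 4. The Exact Error of Momentum Particle Descent

**Assumption 1 (Smoothness).** The function $\ell$ is $C^2$ and has a bounded Hessian.

**Assumption 2 (Initialization).** The pair $(\theta_0,m_0)$ is deterministic. The particles start i.i.d. from a law $q_0$ satisfying Talagrand's inequality.

Assumption 2 allows point masses, Gaussians and all strongly log-concave laws.

Fix $t>0$. The mean-field path $(Z_s)_{s\le t}$ is a function of $\omega=(Z_0,W)$, whose law we call $P$. Let $\tilde a_s:=a(\theta_s,Z_s)-\mathbb Ea(\theta_s,Z_s)$ be the centred complete-data score. Define $\chi$ and $w$ by
$$\chi_s=\int_0^s\kappa(s-r)\big\{\tilde a_r+\mathbb E[\partial_\theta a(\theta_r,Z_r)]\chi_r\big\}\,\mathrm dr,\qquad w_s(\omega,\omega'):=\partial_\theta c(\theta_s,Z_s(\omega))\,\chi_s(\omega'),\tag{7}$$
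where $\partial_\theta$ denotes the Jacobian. To first order, a particle $\omega'$ shifts the parameter by $\chi_s(\omega')/M$. This shifts the drift of a particle $\omega$ by $\sigma w_s(\omega,\omega')/M$.

Let $\mathsf N_t$ be the integral operator on the centred functions in $L^2(P)$ with kernel
$$n(\omega,\omega'):=\int_0^tw_s(\omega,\omega')\cdot\mathrm dW_s(\omega).\tag{8}$$
Finally, let $\mathsf K_t$ be the symmetric operator on the centred functions in $L^2(q_t)$ defined by
$$\langle\phi,(I+\mathsf K_t)\phi\rangle_{q_t}=\big\|(I-\mathsf N_t^*)^{-1}\phi(Z_t)\big\|_P^2.\tag{9}$$

**Theorem 4.1 (Exact propagation of chaos).** *Suppose that Assumptions 1 and 2 hold, and consider any of the four systems in Section 2.1. For every $t>0$, $q_t$ satisfies Talagrand's inequality, $I-\mathsf N_t$ is invertible, and $\mathsf K_t$ is Hilbert–Schmidt. If $k\le M$ and $k/M\to\alpha\in[0,1]$, then*
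$$\lim_{M\to\infty}\mathsf W_2^2\big(q_t^{M,k},q_t^{\otimes k}\big)=\mathcal B_{q_t}(\alpha\mathsf K_t).$$

*Proof.* We show that the density of $q_t^{M,k}$ has a Gaussian fluctuation limit with covariance $I+\alpha\mathsf K_t$; see Appendix E. ∎

Thus, whenever $\mathsf K_t\neq0$, the distance tends to zero if and only if $k=o(M)$. For small $\alpha$, formula (6) gives the leading coefficient of $\alpha^2$. The condition $\mathsf K_t\ne0$ is easily met.

**Proposition 4.1 (The limit is positive).** *Consider MPD under Assumptions 1 and 2. If $\nabla_\theta\ell(\theta_0,X_0)$ is not almost surely constant, then $\mathsf K_t\ne0$ for all sufficiently small $t>0$.*

*Proof.* See Appendix F. ∎

In particular, the factor $1/M$ in the proof of Lim et al. (2024, Proposition 5.1) has to appear in its statement.

Our argument also settles the question for the classical model of propagation of chaos.

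**Proposition 4.2 (McKean's diffusions).** *Let $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let*
$$\mathrm dZ_t^{i,M}=\frac1M\sum_{j=1}^Mb(Z_t^{i,M},Z_t^{j,M})\,\mathrm dt+\mathrm dW^i_t,$$
*started i.i.d. from a law satisfying Talagrand's inequality. Then the conclusions of Theorem 4.1 hold, with (7) replaced by*
$$w_s(\omega,\omega'):=b(Z_s(\omega),Z_s(\omega'))-\int b(Z_s(\omega),z)\,q_s(\mathrm dz).$$

*Proof.* See Appendix E.4. ∎

## 5. Toy Hierarchical Model

We illustrate the formula on the model used by Lim et al. (2024):
$$\ell(\theta,x)=-\frac12\sum_{j=1}^{d_x}\big[(x_j-\theta)^2+(y_j-x_j)^2\big]+\text{const}.$$
Start MPD at the flow's equilibrium. Then $\theta_t\equiv\theta_0$, and $q_t\equiv q_0$ is Gaussian with variance $1/2$ in each $x_j$ and $1/\eta_x$ in each $u_j$. The unit vectors
$$e_x:=\sqrt{2/d_x}\sum_j(x_j-\mathbb Ex_j),\qquad e_u:=\sqrt{\eta_x/d_x}\sum_ju_j$$
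are eigenfunctions of $\mathsf L$ with eigenvalues $2$ and $\eta_x$.

The system is linear, and the parameter interacts only with $S_Me_x$ and $S_Me_u$. Hence, $\mathsf K_t$ is supported on the span of $e_x$ and $e_u$. By (16) in Appendix F, as $t\downarrow0$,
$$\mathsf K_t=\epsilon_t(e_x\otimes e_u+e_u\otimes e_x)+o(t^3),\qquad\epsilon_t:=\frac{\eta_\theta d_xt^3}{6}\sqrt{\frac{\eta_x}2}.$$
Expanding (5) to second order, as in (6), gives
$$\lim_{M\to\infty}\mathsf W_2^2(q_t^M,q_t^{\otimes M})\sim\frac{\epsilon_t^2}{2+\eta_x}=\frac{\eta_x}{2+\eta_x}\cdot\frac{\eta_\theta^2d_x^2t^6}{72}.$$

Compare this with the synchronous coupling, which drives the particles and their independent copies with the same noise. Let $\Delta_0$ be the cloud's initial average score, so that $\mathbb E\Delta_0^2=d_x/(2M)$. To leading order, $\theta^M_s-\theta_0=\eta_\theta s^2\Delta_0/2$. Each of the $Md_x$ momentum coordinates is therefore displaced by $\eta_\theta t^3\Delta_0/6$, while the positions are displaced by $O(t^4)\Delta_0$. The total cost is asymptotic to $\eta_\theta^2d_x^2t^6/72$. So, at short times, the synchronous coupling overestimates (1) by the factor $1+2/\eta_x$, which can be arbitrarily large.

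## 6. Conclusion, Limitations, and Future Work

We determined the limiting Wasserstein distance between any fixed fraction of MPD's particles and independent samples from its flow. The limit is an optimal transport cost between two Gaussian fields, and it has the closed form (2).

The results concern a fixed time and the continuous-time system. We give no convergence rate in $M$. For $k=o(M)$, we show that the distance vanishes, but we do not prove that (6) gives its precise asymptotics. Talagrand's inequality is needed for our upper bound, and it would be interesting to know how far it can be weakened. Uniformity in time and the discretized algorithm are left for future work.

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

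Ben Arous, G. and Zeitouni, O. (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.*, 35.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *J. Mach. Learn. Res.*, 26.

Djellout, H., Guillin, A., and Wu, L. (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 32.

Dowson, D. C. and Landau, B. V. (1982). The Fréchet distance between multivariate normal distributions. *J. Multivariate Anal.*, 12.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.*, 11.

Feyel, D. and Üstünel, A. S. (2004). Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. *Probab. Theory Related Fields*, 128.

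Gozlan, N. and Léonard, C. (2010). Transport inequalities. A survey. *Markov Process. Related Fields*, 16.

Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45.

Hauray, M. and Mischler, S. (2014). On Kac's chaos and related problems. *J. Funct. Anal.*, 266.

Jalowy, J., Kabluchko, Z., Löwe, M., and Marynych, A. (2023). When does the chaos in the Curie–Weiss model stop to propagate? arXiv:2307.05335.

Jalowy, J., Löwe, M., and Terveer, S. (2026). The speed of convergence for propagation of chaos in the mean-field Ising model. arXiv:2611.17911.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*. Springer.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. In *AISTATS*.

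Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 4.

Lacker, D. and Le Flem, L. (2023). Sharp uniform-in-time propagation of chaos. *Probab. Theory Related Fields*, 187.

Lim, J. N., Kuntz, J., Power, S., and Johansen, A. M. (2024). Momentum particle maximum likelihood. In *ICML*. arXiv:2312.07335.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

Shiga, T. and Tanaka, H. (1985). Central limit theorem for a system of Markovian particles with mean field interactions. *Z. Wahrsch. Verw. Gebiete*, 69.

Simon, B. (2005). *Trace Ideals and Their Applications*. American Mathematical Society.

Sznitman, A.-S. (1984). Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. *J. Funct. Anal.*, 56.

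Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Mathematics*, 1464.

# Appendices

## A. Notation

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle_q$, $\Vert\cdot\Vert_q$ | Inner product and norm of $L^2(q)$ |
| $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_{\mathrm{HS}}$ | $L^1$ norm and Hilbert–Schmidt norm |
| $\vert y\vert_A^2$ | $y^\top Ay$ |
| $\preceq$ | Positive semi-definite order |
| $\Rightarrow$ | Convergence in law |
| $o_P(1)$ | A term tending to zero in probability |

We apply $S_k$ and $\xi$ to tuples of functions componentwise.

## B. Related Work

This work connects three literatures. The first bounds the error of particle approximations. Caprio et al. (2025) do so for PGD. The sharp order of Lacker (2023) has been extended to long times (Lacker and Le Flem, 2023) and to non-pairwise interactions (Arnese and Lacker, 2026). Ben Arous and Zeitouni (1999) study growing blocks of particles in relative entropy. Exact asymptotics for spin systems, in divergences other than $\mathsf W_2$, appear in Jalowy et al. (2023, 2026). The only exact Wasserstein calculations that we know of are Gaussian ones, as in Lacker (2023, Section 3).

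The second concerns fluctuations. The quadratic expansion of the Girsanov density and the form of the covariance (9) go back to Sznitman (1984) and Shiga and Tanaka (1985), building on Dynkin and Mandelbaum (1983). Appendices E.1 and E.2 adapt their method to (3), and we claim no novelty for it.

The third concerns transport in high and infinite dimensions. Hauray and Mischler (2014) relate the *normalized* distance between exchangeable laws to a distance between laws of empirical measures. Theorem 3.1 is a counterpart at the scale of the CLT. The $\dot H^{-1}$ norm is the usual linearization of $\mathsf W_2$ (Otto and Villani, 2000), and Feyel and Üstünel (2004) study transport on Wiener space with the Cameron–Martin cost. Our lifting of a finite-dimensional flow is in the spirit of the two-scale method of Grunewald et al. (2009). Lemma C.1 uses the standard device of leaving common mass in place, and Lemma C.2 borrows the spectral slicing of the Weyl–von Neumann theorem.

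## C. Proof of Theorem 3.1

The proof has three steps:

- **Step 1** proves the lower bound.
- **Step 2** bounds the distance above by a finite-dimensional transport cost.
- **Step 3** chooses the finite-dimensional approximation so that the bounds meet.

Two supporting lemmas are proved in Appendix C.4. Write $\mu:=q^{\otimes k}$. The bound on $\int\Phi(g_k)\,\mathrm d\mu$ makes $(g_k)$ uniformly integrable, so $\mathbb EG=1$ and $\mathbb E\Phi(G)<\infty$. By Talagrand's inequality, it also bounds $\mathsf W_2(g_k\mu,\mu)$.

### C.1. Proof of Step 1

Pass to a subsequence along which the distance converges to its lower limit. Let $(z,z')$ be an optimal coupling of $\mu$ and $g_k\mu$. The field $S_k(z)$ converges in law to $\xi$. By Definition 3.1 and uniform integrability, $S_k(z')$ converges in law to $\xi'$. Since $\mathcal T$ is countably generated, the pair converges along a further subsequence to a coupling $(\xi,\xi')$.

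For $\phi\in\mathcal T$, Taylor's formula and Young's inequality give
$$2\big[S_k\phi(z')-S_k\phi(z)\big]-\frac1k\sum_{i\le k}|\nabla\phi(z_i)|^2\le\big(1+k^{-1/2}\|\nabla^2\phi\|_\infty\big)|z'-z|^2.$$
Take the maximum over a finite set $\mathcal T'\subset\mathcal T$ containing $0$. The law of large numbers and Fatou's lemma yield
$$\mathbb E\max_{\phi\in\mathcal T'}\big\{2(\xi'-\xi)(\phi)-\|\nabla\phi\|_q^2\big\}\le\liminf_k\mathsf W_2^2(g_k\mu,\mu).$$
Let $\mathcal T'$ increase to the rational span of the generating family. Monotone convergence gives
$$\mathcal W(G)\le\liminf_k\mathsf W_2^2(g_k\mu,\mu)<\infty.\tag{10}$$

### C.2. Proof of Step 2

Let $e=(e_1,\dots,e_n)$ be elements of $\mathcal T$ that are orthonormal in $H$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^n$. Set
$$A:=(\langle e_l,\mathsf Ae_m\rangle_q)_{l,m},\qquad G_e(y):=\mathbb E[G\mid\xi(e)=y].$$
Let $(Y_0,Y_1)$ be a coupling of $\nu$ and $G_e\nu$ that minimizes $\mathbb E|Y_1-Y_0|_A^2$, and call the minimum $\mathcal W_e$. We prove that
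$$\limsup_k\mathsf W_2(g_k\mu,\mu)\le\mathcal W_e^{1/2}+C'\,\|G-G_e(\xi(e))\|_1^{1/4},\tag{11}$$
with $C'$ independent of $e$.

**A smooth curve in $\mathbb R^n$.** Fix $\delta\in(0,1)$. Let $\varrho:=\sqrt{1-\delta^2}$, $Y_\tau:=Y_0+\tau(Y_1-Y_0)$ and $E:=\{|Y_0|,|Y_1|\le1/\delta\}$. Let $p(\cdot,y')$ be the density of $\mathcal N(\varrho y',\delta^2I)$ with respect to $\nu$. For $\tau\in[0,1]$, define
$$f_\tau:=1+(1-\delta)\,\mathbb E\big[1_E\{p(\cdot,Y_\tau)-p(\cdot,Y_0)\}\big],\qquad j_\tau:=(1-\delta)\varrho\,\mathbb E\big[1_E\,p(\cdot,Y_\tau)(Y_1-Y_0)\big].$$
For bounded $y'$, the function $p(\cdot,y')$ has Gaussian decay because $\delta<1$. So $f$ and $j$ are smooth and bounded, with bounded derivatives. We have $f_0=1$, and differentiation gives
$$\partial_\tau f_\tau(y)=y\cdot j_\tau(y)-\nabla\cdot j_\tau(y).\tag{12}$$

Since $\mathbb Ep(\cdot,Y_0)=1$, we can also write
$$f_\tau=\delta+(1-\delta)\,\mathbb E\big[1_E\,p(\cdot,Y_\tau)+1_{E^c}\,p(\cdot,Y_0)\big].$$
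Hence, $f_\tau$ is a probability density and $f_\tau\ge\delta$. The Cauchy–Schwarz inequality gives
$$\int\frac{|j_\tau|_A^2}{f_\tau}\,\mathrm d\nu\le\int\mathbb E\big[p(\cdot,Y_\tau)|Y_1-Y_0|_A^2\big]\,\mathrm d\nu=\mathcal W_e.\tag{13}$$

Let $\mathsf P_\delta$ be the Ornstein–Uhlenbeck operator with kernel $p$. Then $f_1=\delta+(1-\delta)\mathsf P_\delta\tilde G$, where $\tilde G$ is the density of $1_EY_1+1_{E^c}Y_0$ with respect to $\nu$. This density satisfies $\|\tilde G-G_e\|_1\le2\mathbb P(E^c)$ and $\tilde G\le1+G_e$. Therefore, $f_1\to G_e$ in $L^1(\nu)$ as $\delta\downarrow0$. Moreover, $f_1\le1+\mathsf P_\delta G_e$, so $\int\Phi(f_1)\,\mathrm d\nu\le\mathbb E\Phi(1+G)$ by Jensen's inequality.

**Lifting the curve.** Put $v_l:=\mathsf J^*e_l$. By (4) and the definition of $\mathsf A$,
$$\int v_l\cdot\nabla e_m\,\mathrm dq=1_{l=m},\qquad\int v_l\cdot v_m\,\mathrm dq=A_{lm}.$$
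Define a vector field $\mathbf j_\tau$ on $(\mathbb R^d)^k$ whose $i$th block is
$$k^{-1/2}\sum_lj_{\tau,l}(S_ke)\,v_l(z_i).$$
For $\varphi\in C_c^\infty((\mathbb R^d)^k)$, apply (4) to $z_i\mapsto\varphi(z)j_{\tau,l}(S_ke)$. Summing over $i$ and $l$, and using (12), we obtain
$$\int\mathbf j_\tau\cdot\nabla\varphi\,\mathrm d\mu=\int\varphi\,\big[\partial_\tau f_\tau(S_ke)+R_\tau\big]\,\mathrm d\mu,\tag{14}$$
where
$$R_\tau:=-\sum_{l,m}\partial_mj_{\tau,l}(S_ke)\Big\{\frac1k\sum_{i\le k}(v_l\cdot\nabla e_m)(z_i)-1_{l=m}\Big\}.$$
Each $v_l\cdot\nabla e_m$ lies in $L^2(q)$, so $\|R_\tau\|_\mu=O(k^{-1/2})$ uniformly in $\tau$. A cut-off argument extends (14) to $\varphi=1$.

Set
$$\hat f_\tau:=f_\tau(S_ke)+1-\int f_\tau(S_ke)\,\mathrm d\mu.$$
By the CLT and equicontinuity in $\tau$, the added constant tends to zero uniformly in $\tau$. For large $k$, the $\hat f_\tau$ are thus probability densities bounded below by $\delta/2$, and $\hat f_0=1$.

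The measure $\mu$ satisfies the Poincaré inequality with a constant independent of $k$. Applying (4) to $\mu$ and $h=R_\tau-\int R_\tau\,\mathrm d\mu$, we obtain a vector field $\mathbf r_\tau$ with $\|\mathbf r_\tau\|_\mu=O(k^{-1/2})$. It depends continuously on $\tau$ in $L^2(\mu)$. Combining (14) for $\varphi$ and for $1$ gives the exact continuity equation
$$\frac{\mathrm d}{\mathrm d\tau}\int\varphi\hat f_\tau\,\mathrm d\mu=\int(\mathbf j_\tau-\mathbf r_\tau)\cdot\nabla\varphi\,\mathrm d\mu.$$
The kinetic energy of a solution of the continuity equation bounds the squared distance between its endpoints (Ambrosio et al., 2005, Theorem 8.3.1). Thus,
$$\mathsf W_2^2(\hat f_1\mu,\mu)\le\int_0^1\!\!\int\frac{|\mathbf j_\tau-\mathbf r_\tau|^2}{\hat f_\tau}\,\mathrm d\mu\,\mathrm d\tau.$$

The contribution of $\mathbf r_\tau$ vanishes as $k\to\infty$. Also, $|\mathbf j_\tau|^2=|j_\tau(S_ke)|^2_{\hat A}$, where $\hat A_{lm}:=k^{-1}\sum_i(v_l\cdot v_m)(z_i)$ converges to $A_{lm}$ in $L^1(\mu)$. The CLT and (13) therefore give
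$$\limsup_k\mathsf W_2^2(\hat f_1\mu,\mu)\le\mathcal W_e.$$

**Conclusion of Step 2.** By Definition 3.1 and uniform integrability, $\|g_k-\hat f_1\|_1\to\|G-f_1(\xi(e))\|_1$. Moreover, $\int\Phi(\hat f_1)\,\mathrm d\mu\to\int\Phi(f_1)\,\mathrm d\nu\le\mathbb E\Phi(1+G)$. Lemma C.1 then gives
$$\limsup_k\mathsf W_2(g_k\mu,\hat f_1\mu)\le C'\|G-f_1(\xi(e))\|_1^{1/4},$$
with $C'$ independent of $e$ and $\delta$. Applying the triangle inequality and letting $\delta\downarrow0$ proves (11).

### C.3. Proof of Step 3

Let $D:=(\langle\nabla e_l,\nabla e_m\rangle_q)_{l,m}$, which is invertible by the Poincaré inequality. Lemma C.2 provides families $e^{(r)}$ whose orthogonal projections $\Pi_r$ converge strongly to $I$ and whose matrices satisfy $A\preceq(1+1/r)D^{-1}$.

For any coupling $(\xi,\xi')$, restricting the supremum to the span of $e$ shows that
$$\|\xi'-\xi\|_{-1}^2\ge|\xi'(e)-\xi(e)|_{D^{-1}}^2.$$
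Hence, $\mathcal W_{e^{(r)}}\le(1+1/r)\mathcal W(G)$.

Next, $\mathbb E[G\mid\xi(e^{(r)})]\to G$ in $L^1$. Indeed, this holds for bounded Lipschitz functions of finitely many $\xi(h)$, because $\Pi_rh\to h$. Such functions are dense, and conditional expectations are contractions.

Combining these facts with (10) and (11),
$$\limsup_k\mathsf W_2^2\le\liminf_r\mathcal W_{e^{(r)}}\le\limsup_r\mathcal W_{e^{(r)}}\le\mathcal W(G)\le\liminf_k\mathsf W_2^2.$$
This proves the theorem, and it also shows that
$$\mathcal W_{e^{(r)}}\to\mathcal W(G).\tag{15}$$
∎

### C.4. Supporting Proofs

**Lemma C.1 (Dimension-free continuity).** *Let $\mu$ satisfy $\mathrm T_2(C)$. If $f$ and $g$ are probability densities with $\int\Phi(f)\,\mathrm d\mu\le B$ and $\int\Phi(g)\,\mathrm d\mu\le B$, then*
$$\mathsf W_2^2(f\mu,g\mu)\le8C(1+\sqrt B)\,\|f-g\|_1^{1/2}.$$

*Proof.* Let $\epsilon:=\|f-g\|_1/2$, which we may assume is positive, and let $\mu_\pm:=\epsilon^{-1}(f-g)_\pm\,\mu$. Leave the common mass in place and route the rest through $\mu$. Then
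$$\mathsf W_2^2(f\mu,g\mu)\le2\epsilon\big[\mathsf W_2^2(\mu_+,\mu)+\mathsf W_2^2(\mu_-,\mu)\big]\le4C\int|f-g|\log\frac{|f-g|}\epsilon\,\mathrm d\mu.$$
We have $\Phi(|f-g|)\le\Phi(f)+\Phi(g)$. By the Cauchy–Schwarz inequality, the last integral is at most $2\sqrt{B\epsilon}+2\epsilon\log(1/\epsilon)$. Finally, $\epsilon\log(1/\epsilon)\le\sqrt\epsilon$. ∎

**Lemma C.2 (Almost invariant test functions).** *Given $\epsilon>0$ and finitely many elements of $H$, there is a finite orthonormal family $e$ in $\mathcal T$ whose span passes within $\epsilon$ of each of them and for which $A\preceq(1+\epsilon)^2D^{-1}$.*

*Proof.* Partition $(0,\|\mathsf A\|]$ into intervals of the form $(\lambda,(1+\epsilon)\lambda]$. As $\mathsf A$ is injective, $H$ is the orthogonal sum of the corresponding spectral subspaces. Take an orthonormal basis of each subspace. Keep finitely many basis vectors $h_1,\dots,h_n$ whose span passes within $\epsilon/2$ of the given elements. If $\Lambda$ is the diagonal matrix of their intervals' left endpoints, then
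$$(\langle h_l,\mathsf Ah_m\rangle_q)_{l,m}\preceq(1+\epsilon)\Lambda,\qquad(\langle h_l,\mathsf A^{-1}h_m\rangle_q)_{l,m}\preceq\Lambda^{-1}.$$

Choose $\phi_l\in\mathcal T$ with $\nabla\phi_l$ close to $\mathsf J^*\mathsf A^{-1}h_l$ in $V$. Then $\phi_l=\mathsf J\nabla\phi_l$ is close to $h_l$, and $\langle\nabla\phi_l,\nabla\phi_m\rangle_q$ is close to $\langle h_l,\mathsf A^{-1}h_m\rangle_q$. Orthonormalize the $\phi_l$ to obtain $e$. If the approximations are close enough, the span of $e$ has the required property, $A\preceq(1+\epsilon)^{3/2}\Lambda$, and $D\preceq(1+\epsilon)^{1/2}\Lambda^{-1}$. ∎

## D. Proof of Proposition 3.1

Let $K$ be the matrix of $\mathsf K$ in the family $e$, so that $G_e\nu=\mathcal N(0,I+K)$. Change variables by $A^{1/2}$. The formula for $\mathsf W_2$ between Gaussians (Dowson and Landau, 1982) gives
$$\mathcal W_e=\operatorname{tr}(AK)-2\big[\operatorname{tr}(A^2+AKA)^{1/2}-\operatorname{tr}A\big].$$
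For $\lambda>0$,
$$\int_0^\infty\log\Big(1+\frac{\lambda^2}{s^2}\Big)\mathrm ds=\pi\lambda,\qquad\int_0^\infty\frac{\lambda^2}{\lambda^2+s^2}\,\mathrm ds=\frac{\pi\lambda}2.$$
With $T_s:=A(A^2+s^2)^{-1/2}$, we also have
$$\frac{\det(s^2+A^2+AKA)}{\det(s^2+A^2)}=\det(I+T_sKT_s).$$
Therefore,
$$\mathcal W_e=\frac2\pi\int_0^\infty\big[\operatorname{tr}(T_sKT_s)-\log\det(I+T_sKT_s)\big]\,\mathrm ds.$$

For $e=e^{(r)}$, this is (5) with $\mathsf A$ and $\mathsf K$ replaced by $\Pi_r\mathsf A\Pi_r$ and $\Pi_r\mathsf K\Pi_r$. The former converges strongly to $\mathsf A$ and is uniformly bounded, so $T_s\to\mathsf T_s$ strongly for each $s>0$. The latter converges to $\mathsf K$ in Hilbert–Schmidt norm, so $T_sKT_s\to\mathsf T_s\mathsf K\mathsf T_s$ in that norm. Since ${\det}_2(I+\cdot)$ is continuous in that norm (Simon, 2005, Theorem 9.2), the integrands converge.

Choose $\epsilon\in(0,1]$ with $I+\mathsf K\succeq\epsilon I$. For $\lambda\ge\epsilon-1$, we have $\lambda-\log(1+\lambda)\le\lambda^2/(2\epsilon)$. The integrands are thus bounded by
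$$(2\epsilon)^{-1}\|\mathsf K\|_{\mathrm{HS}}^2\min(1,\|\mathsf A\|/s)^4.$$
Dominated convergence and (15) give $\mathcal W(G)=\mathcal B_q(\mathsf K)$. Since $\mathsf T_s$ is self-adjoint and injective, this vanishes exactly when $\mathsf K=0$.

The same domination shows that
$$\alpha^{-2}\mathcal B_q(\alpha\mathsf K)\to\frac1\pi\int_0^\infty\|\mathsf T_s\mathsf K\mathsf T_s\|_{\mathrm{HS}}^2\,\mathrm ds.$$
Formula (6) follows from the spectral theorem and the identity
$$\int_0^\infty\frac{\mathrm ds}{(1+s^2\lambda^2)(1+s^2\lambda'^2)}=\frac\pi{2(\lambda+\lambda')}.$$
∎

## E. Proof of Theorem 4.1

Wiener measure satisfies Talagrand's inequality for the supremum norm on $[0,t]$ (Djellout et al., 2004; Feyel and Üstünel, 2004). The map $(Z_0,W)\mapsto Z_t$ is Lipschitz by Grönwall's inequality. Hence, $q_t$ satisfies Talagrand's inequality.

The rest of the proof has three steps:

- **Step 1** writes the particle system as a change of measure from independent paths.
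- **Step 2** expands the logarithm of the density to second order.
- **Step 3** passes to the time-$t$ marginal of $k$ particles.

Below, $\omega_1,\dots,\omega_M$ have law $P^{\otimes M}$, and $Z^i:=Z(\omega_i)$. The constant $C$ may change between lines but does not depend on $M$.

### E.1. Proof of Step 1

Let $\hat\theta$ solve the first equation in (3) with $Z^i$ in place of $Z^{i,M}$. Define
$$\beta^i_s:=c(\hat\theta_s,Z^i_s)-c(\theta_s,Z^i_s),\qquad Q_M:=\sum_i\int_0^t|\beta^i_s|^2\,\mathrm ds,$$
$$D_M:=\exp\Big(\sum_i\int_0^t\beta^i_s\cdot\mathrm dW^i_s-\frac{Q_M}2\Big).$$
We verify two properties.

**(i)** The particle system has the law of $(Z^1,\dots,Z^M)$ under $D_MP^{\otimes M}$, and $\sup_M\mathbb E[D_MQ_M^2]<\infty$.

**(ii)** The kernel $w_s(\omega,\omega')$ is adapted, centred in $\omega'$, and bounded in $L^4(P\otimes P)$ for $s\le t$. Moreover,
$$\mathbb E\sum_i\int_0^t\Big|\beta_s^i-\frac1M\sum_{j\ne i}w_s(\omega_i,\omega_j)\Big|^2\mathrm ds\to0.$$

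**Proof of (i).** Let $\Delta_s:=M^{-1}\sum_i\tilde a_s(\omega_i)$, so that $\mathbb E|\Delta_s|^4\le CM^{-2}$. Grönwall's inequality gives
$$|\hat\theta_s-\theta_s|\le C\int_0^s|\Delta_r|\,\mathrm dr.$$
Given the initial positions, $\beta_s$ therefore grows at most linearly in the Brownian paths up to time $s$. This implies $\mathbb ED_M=1$ (Karatzas and Shreve, 1991, Corollary 3.5.16). By Girsanov's theorem, under $D_MP^{\otimes M}$ the process $(\hat\theta,Z^1,\dots,Z^M)$ solves (3), driven by the Brownian motions $\tilde W^i:=W^i-\int\beta^i\,\mathrm ds$. Uniqueness for (3) identifies its law.

Now solve (3) from the same $\omega_1,\dots,\omega_M$. Applying Grönwall's inequality to $|\theta^M_s-\theta_s|+\max_i|Z_s^{i,M}-Z^i_s|$ bounds it by $C\int_0^t|\Delta_r|\,\mathrm dr$. Since $Q_M\le CM\sup_s|\hat\theta_s-\theta_s|^2$,
$$\mathbb E[D_MQ_M^2]\le CM^2\,\mathbb E\sup_{s\le t}|\theta^M_s-\theta_s|^4\le C.$$

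**Proof of (ii).** The first claims follow from (7), because $\partial_\theta a$ and $\partial_\theta c$ are bounded. Put $\varepsilon_s:=\hat\theta_s-\theta_s$. The mean value formula gives
$$\frac1M\sum_i\big[a(\hat\theta_s,Z^i_s)-a(\theta_s,Z_s^i)\big]=\big(\mathbb E[\partial_\theta a(\theta_s,Z_s)]+\rho_s\big)\varepsilon_s,$$
$$\beta^1_s=\big(\partial_\theta c(\theta_s,Z_s^1)+\rho_s'\big)\varepsilon_s.$$
The matrices $\rho_s$ and $\rho'_s$ are bounded. They tend to zero in probability, by the law of large numbers and the continuity of the Hessian.

As $\sqrt M\varepsilon_s$ is bounded in $L^4$, both $\sqrt M\rho_s\varepsilon_s$ and $\sqrt M\rho'_s\varepsilon_s$ tend to zero in $L^2$, with bounds uniform in $s$. Compare the equation for $\varepsilon$ with (7). Grönwall's inequality yields
$$\sup_{s\le t}\,M\,\mathbb E\Big|\varepsilon_s-\frac1M\sum_j\chi_s(\omega_j)\Big|^2\to0.$$
The omitted term $j=i$ is $O(1/M)$ in $L^2$, so (ii) follows by exchangeability.

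### E.2. Proof of Step 2

From here on, we use only (i) and (ii). Under $D_MP^{\otimes M}$, we have $\log D_M=\sum_i\int\beta^i\cdot\mathrm d\tilde W^i+Q_M/2$. By (i), this has a bounded second moment. Hence, $\sup_M\mathbb E\Phi(D_M)<\infty$.

By (ii), replacing $\beta^i$ with $M^{-1}\sum_{j\ne i}w(\omega_i,\omega_j)$ changes $\log D_M$ by $o_P(1)$. The stochastic integral then becomes $M^{-1}\sum_{i\neq j}n(\omega_i,\omega_j)$, where the kernel $n$ in (8) is centred in each variable. The term $Q_M$ becomes
$$\frac1{M^2}\sum_i\sum_{j,l\ne i}\Upsilon(\omega_i,\omega_j,\omega_l),\qquad\Upsilon(\omega,\omega',\omega''):=\int_0^tw_s(\omega,\omega')\cdot w_s(\omega,\omega'')\,\mathrm ds.$$

The terms with $j=l$ converge to $\|\mathsf N_t\|^2_{\mathrm{HS}}$, by the law of large numbers for U-statistics. For the others, Itô's isometry shows that the average of $\Upsilon$ over $\omega$ is the kernel of $\mathsf N_t^*\mathsf N_t$. Subtracting this average leaves a square-integrable kernel that is centred in all three variables. Its contribution has variance $O(1/M)$. Thus,
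$$\log D_M=\frac1M\sum_{i<j}F(\omega_i,\omega_j)-\frac12\|\mathsf N_t\|^2_{\mathrm{HS}}+o_P(1),$$
where $F$ is the kernel of $\mathsf F:=\mathsf N_t+\mathsf N_t^*-\mathsf N_t^*\mathsf N_t$.

Diagonalize $\mathsf F=\sum_l\lambda_lf_l\otimes f_l$, with $f_l$ centred and orthonormal. Keeping only the first $m$ terms changes the U-statistic by at most $(\sum_{l>m}\lambda_l^2)^{1/2}$ in $L^2$, uniformly in $M$. The truncated statistic equals $\frac12\sum_{l\le m}\lambda_l[(S_Mf_l)^2-1]+o_P(1)$.

Let $\zeta$ be white noise on the centred functions in $L^2(P)$. Jointly with $S_M\Rightarrow\zeta$, we obtain
$$D_M\Rightarrow D_\infty:=\exp\Big(\frac12\sum_l\lambda_l\big[\zeta(f_l)^2-1\big]-\frac12\|\mathsf N_t\|_{\mathrm{HS}}^2\Big).$$
Uniform integrability gives $\mathbb ED_\infty=1$. Since the $\zeta(f_l)$ are independent, every $\lambda_l$ must be less than $1$. Under the measure weighted by $D_\infty$, the field $\zeta$ is then centred Gaussian with covariance $(I-\mathsf F)^{-1}$.

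Now $I-\mathsf F=(I-\mathsf N_t)^*(I-\mathsf N_t)$, so $I-\mathsf N_t$ is invertible by the Fredholm alternative. The operator $\mathsf K_t$ in (9) is the compression of $(I-\mathsf F)^{-1}-I$ to functions of $Z_t$. It is therefore Hilbert–Schmidt, and $I+\mathsf K_t$ is positive and invertible.

### E.3. Proof of Step 3

First, suppose that $\alpha>0$. Let $\mathcal G:=\sigma(Z^1_t,\dots,Z_t^k)$. The density of $q_t^{M,k}$ with respect to $q_t^{\otimes k}$ is $g:=\mathbb E[D_M\mid\mathcal G]$. By Jensen's inequality, $\mathbb E\Phi(g)$ is bounded.

Take $H$ to be the centred functions in $L^2(q_t)$. Let $\tilde\xi$ be white noise on $H$, independent of $\zeta$, and define
$$\xi(\phi):=\sqrt\alpha\,\zeta(\phi(Z_t))+\sqrt{1-\alpha}\,\tilde\xi(\phi),\qquad G:=\mathbb E[D_\infty\mid\xi].$$
Then $\xi$ is white noise on $H$. Under the measure weighted by $D_\infty$, it is centred Gaussian with covariance $I+\alpha\mathsf K_t$. It remains to show that $g$ has fluctuation limit $G$.

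Fix $\epsilon>0$. Choose $f=(f_1,\dots,f_m)$ and a bounded Lipschitz function $\psi$ with $\|D_\infty-\psi(\zeta(f))\|_1<\epsilon$. By Step 2, $\|D_M-\psi(S_Mf)\|_1<\epsilon$ for large $M$. Let $\bar f(Z_t):=\mathbb E[f\mid Z_t]$ and write
$$S_Mf=\sqrt{k/M}\,S_k\bar f+R_M.$$

Given $\mathcal G$, the remainder $R_M$ is a sum of independent centred terms. Its conditional covariance converges in probability to $\Gamma:=\mathrm{Cov}(f)-\alpha\,\mathrm{Cov}(\bar f)$. Its conditional Lindeberg sums tend to zero in $L^1$, because $f$ is square-integrable. Set $\bar\psi(y):=\mathbb E\psi(\sqrt\alpha\,y+\mathcal N(0,\Gamma))$. Lindeberg's theorem gives
$$\big\|\mathbb E[\psi(S_Mf)\mid\mathcal G]-\bar\psi(S_k\bar f)\big\|_1\to0.$$
Gaussian conditioning gives $\mathbb E[\psi(\zeta(f))\mid\xi]=\bar\psi(\xi(\bar f))$. Consequently,
$$\limsup_M\|g-\bar\psi(S_k\bar f)\|_1\le\epsilon,\qquad\|G-\bar\psi(\xi(\bar f))\|_1\le\epsilon.$$
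Since $\epsilon$ is arbitrary, the CLT yields the joint convergence in Definition 3.1. Theorem 3.1 and Proposition 3.1 complete the proof for $\alpha>0$.

If $\alpha=0$, note that taking marginals cannot increase $\mathsf W_2$. The upper limit is then at most $\mathcal B_{q_t}(\alpha'\mathsf K_t)$ for every $\alpha'\in(0,1]$, and this tends to zero with $\alpha'$. ∎

### E.4. Proof of Proposition 4.2

The mean-field drift is Lipschitz, so $q_t$ satisfies Talagrand's inequality as before. It suffices to check (i) and (ii) for $\beta^i_s:=M^{-1}\sum_{j=1}^Mw_s(\omega_i,\omega_j)$.

The bound $|w_s(\omega,\omega')|\le C(1+|Z_s(\omega')|)$ gives (ii), as only the term $j=i$ is omitted. It also gives the linear growth needed for Girsanov's theorem. Moreover, $\mathbb E|\beta_s^1|^4\le CM^{-2}$, so $\mathbb EQ_M^2\le C$.

The drift of the particle system is Lipschitz on $(\mathbb R^d)^M$ with a constant independent of $M$. So is $(\beta^i_s)_{i\le M}$, viewed as a function of the positions. Under the synchronous coupling, Grönwall's inequality gives $\sum_i|Z_s^{i,M}-Z_s^i|^2\le CQ_M$. The functional $Q_M$ evaluated on the interacting paths is therefore at most $C$ times its value on the independent paths. Hence, $\mathbb E[D_MQ_M^2]\le C\,\mathbb EQ_M^2\le C$. ∎

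## F. Proof of Proposition 4.1

For MPD, $\kappa(s)=\eta_\theta s+O(s^2)$. So (7) gives $\chi_s=\frac12\eta_\theta s^2\tilde a_0+o(s^2)$ in $L^2(P)$. It follows that $\|\mathsf N_t\|_{\mathrm{HS}}=O(t^{5/2})$ and, in operator norm,
$$(I-\mathsf N_t)^{-1}(I-\mathsf N_t^*)^{-1}-I=\mathsf N_t+\mathsf N_t^*+O(t^5).$$

Let $\phi$ and $\psi$ be smooth, with bounded first and second derivatives. We centre them when they are paired with operators. By Itô's formula,
$$\phi(Z_t)=\phi(Z_0)+\int_0^t\nabla\phi(Z_s)\cdot\sigma\,\mathrm dW_s+O_{L^2}(t).$$
Also,
$$\mathsf N_t\psi(Z_t)=\int_0^t\big(\partial_\theta c(\theta_s,Z_s)\,\mathbb E[\chi_s\psi(Z_t)]\big)\cdot\mathrm dW_s.$$
This is orthogonal to $\phi(Z_0)$ and has norm $O(t^{5/2})$. Itô's isometry therefore gives
$$\langle\phi,\mathsf K_t\psi\rangle_{q_t}=\frac{\eta_\theta t^3}6\big[\Lambda(\phi,\psi)+\Lambda(\psi,\phi)\big]+o(t^3),\tag{16}$$
where
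$$\Lambda(\phi,\psi):=\mathbb E\big[\nabla_u\phi(Z_0)^\top\partial_\theta\nabla_x\ell(\theta_0,X_0)\big]\;\mathbb E[\tilde a_0\,\psi(Z_0)].$$

By assumption, $\mathrm{Cov}(\tilde a_0)$ has a unit eigenvector $v$ with eigenvalue $\lambda>0$. Take $\psi(x,u):=v\cdot\nabla_\theta\ell(\theta_0,x)$. Its variance is $\lambda$, so $\|\nabla_x\psi\|_{q_0}>0$ by the Poincaré inequality. We can thus choose $h\in C_c^\infty(\mathbb R^{d_x};\mathbb R^{d_x})$ with $\langle h,\nabla_x\psi\rangle_{q_0}>0$. For $\phi(x,u):=u\cdot h(x)$,
$$\Lambda(\psi,\phi)=0,\qquad\Lambda(\phi,\psi)=\lambda\,\langle h,\nabla_x\psi\rangle_{q_0}>0.$$

Truncation and mollification approximate $\phi$ and $\psi$ by $C_c^\infty$ functions in the norm $\|\cdot\|_{q_0}+\|\nabla\cdot\|_{q_0}$, for which $\Lambda$ is continuous. The bracket in (16) is therefore positive for some pair in $C_c^\infty$. Hence, $\mathsf K_t\neq0$ for all sufficiently small $t>0$. ∎
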